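\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sm}{\setminus}
\DeclareMathOperator{\rec}{rec}

\begin{document}

\title{Approximation Algorithms and Hardness for Network Protection and Recovery with Heterogeneous Link Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A designer builds a network, an adversary with a budget destroys some of its links, and the designer pays to reconnect all nodes. We study the designer's problem when every link has its own construction, attack and recovery cost. A requirement $(B,R)$ asks that every attack of cost at most $B$ be repairable at cost at most $R$. For every fixed $\eps>0$, we give a deterministic polynomial-time algorithm that takes any satisfiable list of requirements and meets all of them with $R$ replaced by $(2+\eps)R$ and $B$ unchanged. Its network costs $O_\eps(\log N)$ times the optimum, where $N$ is the input length. Unless $\mathrm P=\mathrm{NP}$, the logarithm is necessary for general lists. If the Small Set Expansion Hypothesis also holds, the constant $2$ cannot be lowered at any cost factor. The algorithm extends to a random attack budget with a known finite distribution. For the two requirements that express deterrence in the game of Chen, Touati and Zhu, both factors can be made $6$ when attack costs are identical. With arbitrary attack costs, no pair of constants is achievable for these two requirements unless $\mathrm P=\mathrm{NP}$.
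\end{abstract}

\section{Introduction}

The operator of an infrastructure network can prepare for an attack in two ways. It can build redundant links, so that the network is hard to disconnect. It can also accept a disconnection and arrange for reconnection to be cheap. The two choices interact, since the topology determines both which attacks are affordable and what they cost to repair.

Chen, Touati and Zhu \cite{CTZ17} formulated this tradeoff as a three-stage game of design, attack and recovery in which all links have the same prices. In practice, prices vary with the length, location and technology of a link. The journal version of their paper \cite[Section II]{CTZ19} describes the analysis with heterogeneous link costs as intractable, and suggests replacing the costs by their mean or their maximum.

We show that the heterogeneous design problem can be approximated in polynomial time, and we determine how well. Each link has three unrelated prices, for building it, destroying it, and bringing it into service during recovery. The designer specifies a list of \emph{requirements} $(B_i,R_i)$: no attack of cost at most $B_i$ may force a recovery cost above $R_i$. Deterring the adversary of \cite{CTZ17} amounts to two such requirements. A longer list prescribes how the network may degrade as the adversary grows stronger. We never relax the attack budgets. An algorithm is measured by its \emph{cost factor}, relative to the cheapest network that meets the list, and by its \emph{recovery factor}, by which it may exceed the $R_i$.

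\begin{itemize}
\item For arbitrary costs and any satisfiable list, we achieve cost factor $O_\eps(\log N)$ and recovery factor $2+\eps$, for every fixed $\eps>0$. The same factors hold for the expected recovery cost when the attack budget has a known finite distribution and emergency repair is always possible (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item For the two deterrence requirements and identical attack costs, both factors can be $6$. Construction and recovery costs remain arbitrary (Theorem~\ref{thm:unit}).
\item Suppose that $\mathrm P\ne\mathrm{NP}$. Under the Small Set Expansion Hypothesis, no constant recovery factor below $2$ is achievable with any cost factor (Theorem~\ref{thm:sse}). With any constant recovery factor, the cost factor cannot be $o(\log N)$ for general lists, and it cannot be constant for deterrence with arbitrary attack costs (Theorem~\ref{thm:cover}).
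\end{itemize}

The main obstacle is that the requirements range over exponentially many attacks and are NP-hard even to check. We split the damage of an attack into a bounded number of expensive repairs and many cheap ones. A preliminary investment leaves only polynomially many possible patterns of expensive repairs. For each pattern, we bound the total damage by a Lagrangian that is supermodular in the \emph{designer's} links. The appropriate multiplier depends on the pattern and on the unknown optimal network, and it can be exponentially large. We prove that a fixed set of constantly many moderate multipliers suffices, with only an $O(\eps)$ loss in the recovery factor (Lemmas~\ref{lem:over} and~\ref{lem:cert}). This turns the three-level problem into a covering problem.

Our guarantees concern deterrence and adversaries with a budget. We do not approximate the equilibrium payoff in the other outcomes of the game of \cite{CTZ17}, and we use only the formulation of that game.

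\medskip\noindent\textit{\textbf{Related Works:}}
With identical links, protection against link removal goes back to Harary \cite{Har}; games of network design and defense are studied in \cite{DG,BCT}. Three-level models with heterogeneous data are usually solved by exact methods without polynomial running-time bounds \cite{BCSW,CCP}. We know of no earlier approximation guarantee for the problem studied here, but two parts of it are well studied.

The first is design without recovery. A single requirement $(B,0)$ is the capacitated $k$-edge-connected spanning subgraph problem. It has an $O(\log n)$-approximation on $n$ nodes \cite{CCKK}, and a $2$-approximation for unit capacities \cite{KV}. Bulk-robust design \cite{ASZ} treats explicitly listed failure sets.

The second is the attack on a \emph{given} network, which is minimum spanning tree interdiction. Its approximation factor was reduced from $14$ \cite{Zen} to $4$ \cite{LS}, and recently to $2+\eps$ by Luo, Wang, Wang and Yu \cite{LWWY}. They also use weight thresholds, and they show that $2$ is optimal under the Small Set Expansion Hypothesis. Our result shows that the designer, who must also choose the network, can attain the same factor.

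We borrow several tools. Lemmas~\ref{lem:local} and~\ref{lem:lag} are variants of the extraction and Lagrangian arguments of \cite{Zen,LS}. Lemma~\ref{lem:count} is the contraction argument of \cite{KS}. Knapsack-cover inequalities and the combination of rounding with the ellipsoid method come from \cite{CFLP}, greedy submodular covering from \cite{Wol}, and the encoding of a disjunction by a product from \cite{GB}. Theorem~\ref{thm:sse} adapts the reduction of Manurangsi \cite{Man} and is the design counterpart of the lower bound in \cite{LWWY}.

\medskip\noindent\textit{\textbf{Organization of the Paper:}}
Section~\ref{sec:form} defines the model. Section~\ref{sec:game} studies the attacks available against a network that meets a requirement. Section~\ref{sec:design} gives the design algorithms. Section~\ref{sec:cases} proves the lower bounds through two families of instances, and Section~\ref{sec:concl} concludes.

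\section{Dynamic Game Formulation}\label{sec:form}

Let $\cN$ be a set of $n\ge2$ nodes and $\cE$ a set of $m$ candidate links. Parallel links are allowed and loops are not. Link $e$ has a construction cost $c_e\ge0$, an attack cost $u_e>0$ and a recovery cost $w_e\ge0$. We call $(c_e,u_e,w_e)$ its \emph{type}. All data are rational, and $N$ is the length of the binary input. We write $c(F)=\sum_{e\in F}c_e$, and similarly for other vectors. Play proceeds as follows, with $\tau,\tau_R\ge0$ and $\tau+\tau_R<1$.
\begin{itemize}
\item At time $0$, the Designer buys a network $H\subseteq\cE$ for $c(H)$. Its links with $w_e=0$ are \emph{live} and operate at once. The others are on standby.
\item At time $\tau$, the Adversary destroys a set $A\subseteq H$ for $u(A)$.
\item At time $\tau+\tau_R$, the Designer may activate links $e\in H\sm A$, paying $w_e$ for each.
\end{itemize}
The Designer earns the length of time in $[0,1]$ during which the operating links connect $\cN$, and the Adversary earns the remainder. Each player pays its own costs. As in \cite{CTZ17}, an indifferent Adversary attacks and an indifferent Designer does not repair.

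A link of type $(0,\infty,w)$ with $w>0$ is a \emph{repair option}. It represents the possibility of building a new link after the attack. Here $\infty$ stands for a number that exceeds all attack budgets. The game of \cite{CTZ17} has one link of type $(c_D,c_A,0)$ and one of type $(0,\infty,c_D)$ for every pair of nodes.

For $F\subseteq\cE$ and $t\ge0$, the \emph{$t$-components} of $F$ are the components of $(\cN,\{e\in F:w_e\le t\})$. Let $\kappa_t(F)$ be their number. The cost $\rho(F)$ of reconnecting $F$ is the least $w$-weight of a spanning tree in $F$, or $+\infty$ if there is none. Kruskal's algorithm gives the first formula below, and the second defines a truncated version:
\[
\rho(F)=\int_0^\infty(\kappa_t(F)-1)\,dt,\qquad
\rho_y(F)=\int_0^y(\kappa_t(F)-1)\,dt .
\]
Since $n-\kappa_t$ is a matroid rank function, $\kappa_t$ and $\rho_y$ are nonincreasing and supermodular in $F$. Put
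\[
\rec_B(H)=\max\{\rho(H\sm A):A\subseteq H,\ u(A)\le B\}.
\]
This quantity is nonincreasing in $H$. For $B,R\ge0$, the network $H$ \emph{meets} the requirement $(B,R)$ if $\rec_B(H)\le R$.

We say that $H$ \emph{deters} if its live links connect $\cN$ and the Adversary does not attack in the subgame perfect play that follows $H$. This is the outcome called Situation~1 in \cite{CTZ17}.

\begin{lemma}\label{lem:deter}
A network $H$ deters if and only if $\rec_{\tau_R}(H)=0$ and $\rec_{1-\tau}(H)<1-\tau-\tau_R$.
\end{lemma}

\begin{proof}
Both sides imply $\rho(H)=0$, so assume this. Consider an attack $A$ and let $r=\rho(H\sm A)$. If $r=0$, the Adversary receives $-u(A)$. If $0<r<1-\tau-\tau_R$, the Designer repairs and the Adversary receives $\tau_R-u(A)$. Otherwise there is no repair and the Adversary receives $1-\tau-u(A)$. The two conditions say exactly that every nonempty attack has a negative payoff.
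\end{proof}

Finite values of $\rho$ are multiples of a common rational unit, so the strict inequality is also a requirement. Thus deterrence is a list of the form $(B_1,0),(B_2,R)$ with $B_1<B_2$, which we call a \emph{deterrence pair}. Conversely, every such pair arises from the game after $u$ and $w$ are rescaled.

Given a satisfiable list of requirements $(B_i,R_i)$, let $\OPT$ be the least cost of a network that meets them all. An \emph{$(\alpha,\beta)$-algorithm} is a deterministic polynomial-time algorithm that returns a network of cost at most $\alpha\,\OPT$ meeting every $(B_i,\beta R_i)$.

\section{Game Analysis}\label{sec:game}

This section derives a tractable certificate for a requirement. The partitions into $t$-components become coarser as $t$ grows. Hence, for every $F$, the nodes can be ordered so that every $t$-component of $F$, for every $t$, is an interval. We call such an order \emph{compatible} with $F$.

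We first show that a large attack can be scaled down at all levels $t$ simultaneously.

\begin{lemma}\label{lem:local}
Let $\emptyset\ne A\subseteq F\subseteq\cE$ and $0\le s\le u(A)$. There is a random set $A'\subseteq A$, always of attack cost at most $s$, such that for all $t\ge0$,
\[
\mathbb E\,\kappa_t(F\sm A')-\kappa_t(F)\ \ge\ \frac{s}{2u(A)}\bigl(\kappa_t(F\sm A)-\kappa_t(F)\bigr)-1 .
\]
\end{lemma}

\begin{proof}
Let $d_v$ be the attack cost of the links of $A$ at node $v$. On a circle of circumference $2u(A)$, give the nodes consecutive closed arcs of lengths $d_v$, in an order compatible with $F\sm A$. Let $W$ be a closed arc of length $s$ with a uniformly random starting point $\xi$. Let $Z$ be the set of nodes whose arcs lie in $W$, and let $A'$ consist of the links of $A$ with an end in $Z$. Then $u(A')\le\sum_{v\in Z}d_v\le s$.

Fix $t$. Inside each $t$-component of $F$, mark one $t$-component of $F\sm A$. This leaves $\kappa_t(F\sm A)-\kappa_t(F)$ components unmarked. The marked components lie in distinct $t$-components of $F\sm A'$. An unmarked component contained in $Z$ is itself a $t$-component of $F\sm A'$. Therefore $\kappa_t(F\sm A')-\kappa_t(F)$ is at least the number of unmarked components contained in $Z$.

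Each component occupies an arc, whose terminal point lies in $W$ with probability $s/(2u(A))$. When this happens, the component is contained in $Z$ unless its arc contains $\xi$. Almost surely, only one component has $\xi$ in its arc. Taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lag}
Let $s\ge0$ and $y>0$. Suppose that $\rho_y(F\sm A)\le M$ for all $A\subseteq F$ with $u(A)\le s$. Then there is $\theta\ge0$ such that
\[
\max_{A\subseteq F}\bigl[\rho_y(F\sm A)+\theta(s-u(A))\bigr]\le 2M+2y .
\]
\end{lemma}

\begin{proof}
If $u(F)\le s$, take $\theta=0$. Otherwise let $f(A)=\rho_y(F\sm A)$, and consider the maximizers of $f(A)-\theta u(A)$. The set of $\theta\ge0$ for which some maximizer has $u(A)>s$ is closed and contains $0$. The set for which some maximizer has $u(A)\le s$ is closed and contains all large $\theta$. These sets cover $[0,\infty)$, so they intersect.

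Take $\theta$ in the intersection, with maximizers $A_1,A_2$ satisfying $u(A_1)\le s<u(A_2)$. Since $f$ is supermodular, $A_1\cup A_2$ is a maximizer too, so we may assume $A_1\subseteq A_2$. With $p=(s-u(A_1))/u(A_2\sm A_1)$, the maximum in the statement equals
\[
f(A_1)+p\bigl(f(A_2)-f(A_1)\bigr).
\]
Apply Lemma~\ref{lem:local} to the network $F\sm A_1$, the attack $A_2\sm A_1$ and the budget $s-u(A_1)$. Integrating over $t\in[0,y)$ gives
\[
M\ge\mathbb E f(A_1\cup A')\ge f(A_1)+\tfrac p2\bigl(f(A_2)-f(A_1)\bigr)-y .
\]
The claim follows because $f(A_1)\ge0$.
\end{proof}

For the rest of this section, fix a requirement $(B,R)$ with $B>0$, a network $H^*$ that meets it, and $\eps\in(0,1/3]$ with $1/\eps$ an integer. Put
\[
\delta=\eps R,\qquad K=2+2/\eps,\qquad \eta=\eps^2/81 .
\]
If $u(A')\le B$, then $\kappa_\delta(H^*\sm A')\le1+1/\eps$. For $R>0$ this follows from $\rho\ge\delta(\kappa_\delta-1)$, and for $R=0$ the left side is $1$. If $A\subseteq H^*$ and $u(A)\ge B$, then Lemma~\ref{lem:local} with $s=B$ gives
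\[
\kappa_t(H^*\sm A)-1\le\frac{2u(A)}B\,\mathbb E\,\kappa_t(H^*\sm A').
\]
Taking $t=\delta$, or integrating over $[0,R)$, we obtain
\begin{align}
\kappa_\delta(H^*\sm A)-1&\le K+Ku(A)/B &&\text{for all }A\subseteq H^*,\label{eq:kappa}\\
\rho_R(H^*\sm A)&\le 4R\,u(A)/B &&\text{for all }A\subseteq H^*\text{ with }u(A)\ge B.\label{eq:linear}
\end{align}

From now on assume $R>0$. For attacks that barely exceed the budget, the factor $4$ in \eqref{eq:linear} improves to almost $2$. This is what will keep the multipliers bounded.

\begin{lemma}\label{lem:over}
If $A\subseteq H^*$ and $u(A)\le(1+\eta)B$, then $\rho_R(H^*\sm A)\le2R+2\delta$.
\end{lemma}

\begin{proof}
We may assume $u(A)>B$. Then $G:=\rho_R(H^*\sm A)\le8R$ by \eqref{eq:linear}. Let $v_1,\dots,v_n$ be an order compatible with $H^*\sm A$. Define the \emph{gap} $h_i$ as the least $t<R$ for which $v_i$ and $v_{i+1}$ share a $t$-component, or as $R$ if there is no such $t$. For $t<R$, exactly $\kappa_t(H^*\sm A)-1$ gaps exceed $t$. Hence $\sum_ih_i=G$.

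Cut the order greedily into maximal blocks whose internal gaps sum to at most $\delta$. For each block but the last, the internal gaps and the following gap sum to more than $\delta$. There are therefore at most $G/\delta+1\le9/\eps$ blocks. Consequently some two blocks, possibly equal, have a union $Z$ such that the set $A''$ of links of $A$ with both ends in $Z$ satisfies $u(A'')\ge\eta u(A)$.

Restore the links of $A''$. The remaining attack costs at most $(1-\eta)(1+\eta)B\le B$, so it leaves $\rho_R\le R$. The restoration merges only $t$-components that meet $Z$. For $t<R$, their number is at most $2$ plus the number of internal gaps of the two blocks that exceed $t$. Thus $\rho_R$ falls by at most $R+2\delta$, and $G\le2R+2\delta$.
\end{proof}

A \emph{scenario} $\sigma$ is a family $(Q_t)_{\delta\le t<R}$ of partitions of $\cN$ that becomes coarser as $t$ grows, is right-continuous, and changes only at values $w_e$. It records the expensive part of the damage. Define
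\[
g_\sigma=\int_\delta^R(|Q_t|-1)\,dt,\qquad
X_\sigma=\{e\in\cE: w_e<R,\ e\text{ crosses }Q_{\max(\delta,w_e)}\}.
\]
For $\theta\ge0$ and $F\subseteq\cE$, put
\begin{equation}\label{eq:Lambda}
\Lambda_{\sigma,\theta}(F)=g_\sigma+\max_{F\cap X_\sigma\subseteq A\subseteq F}\bigl[\rho_\delta(F\sm A)+\theta(B-u(A))\bigr].
\end{equation}
Let $J$ be the least integer with $(1+\eps)^J\ge24/(\eta\eps^2)$, and let
\[
\Theta=\{(1+\eps)^j\delta/B: j=0,\dots,J\}.
\]
The size of $\Theta$ depends only on $\eps$.

\begin{lemma}\label{lem:cert}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Let $H$ be any network, let $A\subseteq H$ satisfy $u(A)\le B$, and let $\sigma$ be the scenario formed by the $t$-components of $H\sm A$. Then $\rho_R(H\sm A)\le\Lambda_{\sigma,\theta}(H)$ for every $\theta\ge0$.
\item For every scenario $\sigma$ there is $\theta\in\Theta$ with $\Lambda_{\sigma,\theta}(H^*)\le2R+6\delta$.
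\end{enumerate}
\end{lemma}

\begin{proof}
(i) A link $e\in H\sm A$ crosses no $Q_t$ with $t\ge w_e$, so $H\cap X_\sigma\subseteq A$. Hence $A$ is admissible in \eqref{eq:Lambda}. It remains to note that $\rho_R(H\sm A)=g_\sigma+\rho_\delta(H\sm A)$.

(ii) Let $s=B-u(H^*\cap X_\sigma)$, which may be negative. For $\delta\le t<R$, a link with $w_e\le t$ that crosses $Q_t$ also crosses the finer partition $Q_{\max(\delta,w_e)}$, and so lies in $X_\sigma$. Therefore every admissible $A$ has $\kappa_t(H^*\sm A)\ge|Q_t|$, and satisfies
\begin{equation}\label{eq:adm}
g_\sigma+\rho_\delta(H^*\sm A)\le\rho_R(H^*\sm A),\qquad B-u(A)\le s .
\end{equation}
The choice $A=H^*\cap X_\sigma$ also shows that $\Lambda_{\sigma,\theta}(H^*)\ge\theta s$.

Put $\bar\theta=8R/(\eta B)$. We first find $\theta_0\in[0,3\bar\theta/\eps]$ with $\Lambda_{\sigma,\theta_0}(H^*)\le2R+3\delta\le3R$.

\smallskip\noindent\textbf{Case $s\le\delta/\bar\theta$.} Take $\theta_0=\bar\theta$ and consider an admissible $A$. If $u(A)\ge(1+\eta)B$, then
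\[
\bar\theta(u(A)-B)\ge\bar\theta\eta\,u(A)/2=4R\,u(A)/B .
\]
By \eqref{eq:linear} and \eqref{eq:adm}, the value of $A$ in \eqref{eq:Lambda}, including $g_\sigma$, is then at most $0$. If $u(A)<(1+\eta)B$, then Lemma~\ref{lem:over} and \eqref{eq:adm} bound this value by $2R+2\delta+\bar\theta s\le2R+3\delta$.

\smallskip\noindent\textbf{Case $s>\delta/\bar\theta$.} By \eqref{eq:adm}, every attack of cost at most $s$ on $H^*\sm X_\sigma$ leaves $\rho_\delta\le R-g_\sigma$. Lemma~\ref{lem:lag} gives $\theta_0$ with
\[
\Lambda_{\sigma,\theta_0}(H^*)\le g_\sigma+2(R-g_\sigma)+2\delta\le2R+2\delta .
\]
Since $\theta_0s\le3R$, we have $\theta_0\le3\bar\theta/\eps$.

\smallskip
The largest element of $\Theta$ is at least $3\bar\theta/\eps$. Let $\theta$ be the least element of $\Theta$ with $\theta\ge\theta_0$, so that $\theta-\theta_0\le\max(\delta/B,\eps\theta_0)$. Replacing $\theta_0$ by $\theta$ increases \eqref{eq:Lambda} by at most $(\theta-\theta_0)s$. Since $s\le B$ and $\theta_0s\le3R$, this increase is at most $3\delta$.
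\end{proof}

\section{Design Analysis of the Game}\label{sec:design}

We treat arbitrary and identical attack costs in turn. Construction and recovery costs are arbitrary in both regimes.

\subsection{Regime 1: Arbitrary Attack Costs}

Our main theorem allows the Designer to give up some requirements at a penalty.

\begin{theorem}\label{thm:main}
For every fixed $\eps>0$ there is a deterministic polynomial-time algorithm with the following guarantee. It receives the candidate links, requirements $(B_i,R_i)$ with weights $\pi_i\ge0$ for $i=1,\dots,q$, and bounds $C,P\ge0$. It does one of two things.
\begin{itemize}
\item It reports correctly that every network of cost at most $C$ violates requirements of total weight greater than $P$.
\item It returns a network $H$ with $c(H)\le O_\eps(\log N)\,C$ such that the indices $i$ with $\rec_{B_i}(H)>(2+\eps)R_i$ have total weight at most $(1+\eps)P$.
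\end{itemize}
\end{theorem}

The proof needs three more lemmas. A \emph{deficit} is a nonnegative, nonincreasing, supermodular function on the subsets of $\cE$. For any set function $\Phi$ with $\Phi(F)>0$, define the vector of relative improvements
\[
\nabla\Phi(F)_e=1-\Phi(F\cup\{e\})/\Phi(F),\qquad e\in\cE .
\]
We write $[x]^+=\max(x,0)$.

\begin{lemma}\label{lem:deficit}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Let $f$ be nonincreasing and supermodular, $X\subseteq\cE$, $\theta\ge0$ and $\gamma\in\mathbb R$. Then
\[
\Phi(F)=\Bigl[\max_{F\cap X\subseteq A\subseteq F}\bigl(f(F\sm A)-\theta u(A)\bigr)-\gamma\Bigr]^+
\]
is a deficit. For rational data it can be evaluated in polynomial time if $f$ can.
\item A product of deficits is a deficit.
\item If $\Phi$ is a deficit with $\Phi(H^*)=0<\Phi(F)$, then $\sum_{e\in H^*}\nabla\Phi(F)_e\ge1$.
\end{enumerate}
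\end{lemma}

\begin{proof}
(i) The maximum equals $-\theta u(F)+\max_{Y\subseteq F\sm X}(f(Y)+\theta u(Y))$, which is computable by submodular minimization \cite{GLS}. It is supermodular in $F$, because the union and intersection of optimal sets for $F_1$ and $F_2$ are feasible for $F_1\cup F_2$ and $F_1\cap F_2$. It is nonincreasing, because if $e\notin F$ and $A$ is admissible for $F\cup\{e\}$, then $A\sm\{e\}$ is admissible for $F$ and has at least the same value. Both properties survive composition with the convex nondecreasing map $x\mapsto[x-\gamma]^+$.

(ii) With $F'=F\cup\{e\}$, the decrease of $\Phi_1\Phi_2$ from $F$ to $F'$ is
\[
\bigl(\Phi_1(F)-\Phi_1(F')\bigr)\Phi_2(F)+\Phi_1(F')\bigl(\Phi_2(F)-\Phi_2(F')\bigr).
\]
All four factors are nonnegative and nonincreasing in $F$.

(iii) Supermodularity gives $\sum_{e\in H^*}(\Phi(F)-\Phi(F\cup\{e\}))\ge\Phi(F)-\Phi(F\cup H^*)=\Phi(F)$.
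\end{proof}

\begin{lemma}\label{lem:greedy}
Let $\Phi_1,\dots,\Phi_L$ be nonincreasing set functions with values in $[0,M]$, where $L,M\ge1$. Let $x\ge0$ satisfy $c\cdot x\le C$, and let $\lambda>0$. With $O(Lm^2)$ evaluations one can find either
\begin{itemize}
\item a pair $(j,F)$ with $\Phi_j(F)>0$ and $\nabla\Phi_j(F)\cdot x<\lambda$, or
\item a set $F$ with $\Phi_j(F)<1$ for all $j$ and $c(F)\le(C/\lambda)(1+\ln(LM))$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Psi=\sum_j\Phi_j$, start with $F=\emptyset$, and repeat the following while $\Psi(F)\ge1$. If some $(j,F)$ is a pair of the first kind, stop. Otherwise $g=\nabla\Psi(F)$ satisfies $g\cdot x\ge\lambda$, since it is a convex combination of the vectors $\nabla\Phi_j(F)$ with $\Phi_j(F)>0$. Hence some link has $g_e>0$ and $c_e\le(C/\lambda)g_e$. Add it to $F$.

This step multiplies $\Psi$ by $1-g_e\le\exp(-g_e)$. The values $g_e$ of all steps but the last therefore sum to at most $\ln(LM)$, and the last is at most $1$.
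\end{proof}

\begin{lemma}\label{lem:count}
Fix $k\ge1$. Given $F\subseteq\cE$ and $B>0$, call a partition of $\cN$ \emph{cheap} if the links of $F$ crossing it have attack cost at most $B$. If every cheap partition has at most $k$ parts, then there are at most $n^{2k}$ cheap partitions, and they can be listed in polynomial time.
\end{lemma}

\begin{proof}
The bound is trivial if $n\le2k$. Otherwise contract random links, chosen with probability proportional to $u_e$ and discarding loops, until $2k$ nodes remain. Consider a step with $j>2k$ nodes and total attack cost $U$. Isolating the $k$ nodes of least weighted degree gives $k+1$ parts at cost at most $2kU/j$, so $U>jB/(2k)$. Thus, for a given cheap partition, the probability that no crossing link is contracted is at least
\[
\prod_{j=2k+1}^n\Bigl(1-\frac{2k}j\Bigr)=\binom n{2k}^{-1}.
\]
At most $(2k)!$ partitions survive any one run, which proves the bound.

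The cheap partitions with two parts can be listed by assigning nodes to sides one at a time, using minimum cut computations to test whether a partial assignment extends to a cheap cut \cite{VY}. Every part of a nontrivial cheap partition is a side of such a cut, so it remains to test all tuples of at most $k$ sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that $\eps\le1/3$ and $1/\eps$ is an integer. We prove the theorem with $2+7\eps$ and $1/(1-\eps)$ in place of $2+\eps$ and $1+\eps$, which suffices. Scale the attack costs to integers, and the budgets with them. Then replace each $B_i$ by $\lfloor B_i\rfloor+1/2$. This changes no requirement and makes all budgets positive.

Consider the points $(x,z)\in[0,1]^{\cE}\times[0,1]^q$ with $c\cdot x\le C$ and $\pi\cdot z\le P$. An inequality
\[
a\cdot x+z_i\ge1\qquad(a\ge0)
\]
is \emph{valid} if $a(H^*)\ge1$ for every network $H^*$ that meets requirement $i$. Suppose that a network of cost at most $C$ violates requirements of weight at most $P$. Then the indicator vectors of its links and of its violated requirements form a point that satisfies all valid inequalities.

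We give a polynomial-time procedure that takes a point $(x,z)$ as above and returns either the desired network or a valid inequality violated by $(x,z)$. The inequalities have encoding length polynomial in $N$, independently of the point. We use this procedure as the separation routine of the ellipsoid method \cite{GLS,CFLP}. In polynomial time, either some call returns a network, or the inequalities collected have no common solution and the first report of the theorem is correct.

Call requirement $i$ \emph{active} if $z_i\le1-\eps$. The other requirements have total weight at most $P/(1-\eps)$, and we ignore them. Each step below treats all active requirements together. When discussing one of them, we drop the index $i$ from $B$, $R$, $\delta$ and $\Theta$.

\smallskip\noindent\textbf{Step 1: limiting the scenarios.}
For each active $i$, take the deficit
\[
\Phi_i(F)=\Bigl[\max_{A\subseteq F}\bigl(\kappa_\delta(F\sm A)-1-Ku(A)/B\bigr)-K\Bigr]^+\le n .
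\]
By \eqref{eq:kappa}, it vanishes on every network that meets requirement $i$. Apply Lemma~\ref{lem:greedy} to these functions with $\lambda=\eps$. If it returns a pair $(i,F)$, then $\nabla\Phi_i(F)\cdot x+z_i\ge1$ is violated, and it is valid by Lemma~\ref{lem:deficit}(iii). We return this inequality.

Otherwise we obtain $H_1$ with $\Phi_i(H_1)<1$ for all active $i$. Then $\kappa_\delta(H_1\sm A)\le k:=2K+1$ whenever $u(A)\le B$. Let $\cQ_i$ be the family of cheap partitions for the links $\{e\in H_1:w_e\le\delta\}$ and the budget $B$. Each has at most $k$ parts, so Lemma~\ref{lem:count} lists $\cQ_i$ and gives $|\cQ_i|\le n^{2k}$.

\smallskip\noindent\textbf{Step 2: excluding single repairs above $R$.}
Let $I=\{e:x_e\ge\eps/2\}$, so that $c(I)\le2C/\eps$. For each active $i$ and each two-part $Q\in\cQ_i$, let $X$ be the set of candidate links with $w_e\le R$ that cross $Q$. A network $H^*$ that meets requirement $i$ has $u(H^*\cap X)\ge\lceil B\rceil$, since deleting $H^*\cap X$ leaves $\rho>R$.

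Put $r=\lceil B\rceil-u(I\cap X)$, and skip $(i,Q)$ if $r\le0$. Otherwise let $a_e=\min(1,u_e/r)$ on $X\sm I$ and $a_e=0$ elsewhere. The inequality $a\cdot x+z_i\ge1$ is valid, because $u((H^*\cap X)\sm I)\ge r$. If $a\cdot x<\eps$, we return it. If not, define
\[
\Phi_{i,Q}(F)=\begin{cases}2-a(F)&\text{if }a(F)<1,\\0&\text{otherwise.}\end{cases}
\]
When $a(F)<1$, we have $\nabla\Phi_{i,Q}(F)_e\ge a_e/2$ for $e\notin F$. Since $x_e<\eps/2$ on the support of $a$,
\[
\nabla\Phi_{i,Q}(F)\cdot x\ge\tfrac12\bigl(\eps-\tfrac\eps2a(F)\bigr)\ge\eps/4 .
\]
Lemma~\ref{lem:greedy}, applied to all these functions with $\lambda=\eps/4$, must therefore return a set $H_2$. It has $a(H_2)\ge1$ for each of the vectors $a$. Consequently, for every pair $(i,Q)$ of this step, skipped or not,
\begin{equation}\label{eq:cuts}
u\bigl((I\cup H_2)\cap X\bigr)>B .
\end{equation}

\smallskip\noindent\textbf{Step 3: certifying every scenario.}
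For each active $i$ with $R>0$, list the scenarios with $Q_\delta\in\cQ_i$. Such a scenario is determined by $Q_\delta$ and fewer than $k$ merges, each specified by two parts and a value $w_e$. There are thus at most $n^{2k}(1+k^2m)^k$ of them. For each, define
\[
\Phi_{i,\sigma}(F)=\prod_{\theta\in\Theta}\frac{[\Lambda_{\sigma,\theta}(F)-2R-6\delta]^+}{\delta}.
\]
By Lemma~\ref{lem:deficit}, this is a deficit that can be evaluated in polynomial time. By Lemma~\ref{lem:cert}(ii), it vanishes on every network that meets requirement $i$. We have $g_\sigma+\rho_\delta\le nR$ and $\theta B=O_\eps(R)$, so each factor is $O_\eps(n)$ and the product is at most $n^{O_\eps(1)}$.

Apply Lemma~\ref{lem:greedy} with $\lambda=\eps$. As in Step~1, a returned pair gives a violated valid inequality. Otherwise we obtain $H_3$ on which every product is less than $1$. Each product then has a factor less than $1$. So for every listed scenario there is $\theta\in\Theta$ with
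\begin{equation}\label{eq:done}
\Lambda_{\sigma,\theta}(H_3)<2R+7\delta .
\end{equation}

\smallskip\noindent\textbf{Verification.}
Return $H=H_1\cup I\cup H_2\cup H_3$, where a step with no functions contributes the empty set. Each application of Lemma~\ref{lem:greedy} had $LM\le N^{O_\eps(1)}$, so $c(H)\le O_\eps(\log N)\,C$.

Let $i$ be active, and let $A\subseteq H$ satisfy $u(A)\le B$. Suppose that $\kappa_R(H\sm A)\ge2$, and let $Q$ separate one $R$-component from the other nodes. All links of $H$ with $w_e\le R$ that cross $Q$ belong to $A$. Since $\delta\le R$, it follows that $Q\in\cQ_i$, and then \eqref{eq:cuts} gives $u(A)>B$, a contradiction. Hence $\kappa_R(H\sm A)=1$ and $\rho(H\sm A)=\rho_R(H\sm A)$. If $R=0$, we are done.

If $R>0$, let $\sigma$ be the scenario of $H\sm A$. The links of $H_1$ with $w_e\le\delta$ that cross $Q_\delta$ belong to $A$. So $Q_\delta\in\cQ_i$, and $\sigma$ was listed. By Lemma~\ref{lem:cert}(i), the monotonicity shown in the proof of Lemma~\ref{lem:deficit}(i), and \eqref{eq:done},
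\[
\rho(H\sm A)\le\Lambda_{\sigma,\theta}(H)\le\Lambda_{\sigma,\theta}(H_3)<(2+7\eps)R .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
Fix $\eps>0$.
\begin{enumerate}[label=(\roman*)]
\item There is an $(O_\eps(\log N),\,2+\eps)$-algorithm for arbitrary lists of requirements.
\item Suppose that the repair options connect $\cN$, and that the attack budget equals $B_i$ with a given probability $p_i$, for $i=1,\dots,q$. Let $W(H)=\sum_ip_i\rec_{B_i}(H)$. Given $C\ge0$, one can find in polynomial time a network $H$ with
\[
c(H)\le O_\eps(\log N)\,C,\qquad W(H)\le(2+\eps)\min_{c(H^*)\le C}W(H^*).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Scale $c$ and $w$ to integers.

(i) Take $\pi_i=1$ and $P=0$. By binary search, find an integer $C\le c(\cE)$ such that the algorithm returns a network at $C$, and either $C=0$ or it reports infeasibility at $C-1$. Then $C\le\OPT$.

(ii) We may add all repair options to any network. Let $T_0=0$ and $T_j=(1+\eps)^{j-1}$ for $j\ge1$, up to the first $T_\ell\ge w(\cE)$. For $0\le j<\ell$, give the requirement $(B_i,T_j)$ the weight $p_i(T_{j+1}-T_j)$. For $v\in[0,T_\ell]$, the sum $\sum_{j:T_j<v}(T_{j+1}-T_j)$ is the least threshold that is at least $v$. It is at most $(1+\eps)v$ when $v$ is an integer.

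Hence an optimal $H^*$ violates weight at most $(1+\eps)W(H^*)$. Likewise, any $H$ violates relaxed requirements of weight at least $W(H)/(2+\eps)$. Binary search on $P$, over the multiples of a common unit of the weights, gives $W(H)\le(2+\eps)(1+\eps)^2W(H^*)$. It remains to rescale $\eps$.
\end{proof}

\subsection{Regime 2: Identical Attack Costs}

We now keep the assumption of \cite{CTZ17} that every link is equally expensive to destroy. The logarithm then disappears for deterrence.

\begin{theorem}\label{thm:unit}
If all links other than repair options have the same attack cost, there is a $(6,6)$-algorithm for deterrence pairs.
\end{theorem}

We use two known results. First, the minimum-cost $k$-edge-connected spanning subgraph of a multigraph has a polynomial-time $2$-approximation \cite{KV}. Second, let $\Phi$ be an integer-valued deficit with $\Phi(\cE)=0$ and $\Phi(\emptyset)-\Phi(\{e\})\le d$ for all $e$. Then the greedy algorithm finds a set with $\Phi=0$ whose cost is within $1+\frac12+\dots+\frac1d$ of the least possible \cite{Wol}.

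\begin{proof}
Scale the common attack cost to $1$. The requirements may be written as $(a,0)$ and $(b,R)$ with integers $0\le a\le b\le m$. Replace each repair option by $b+1$ parallel copies of attack cost $1$. This does not change $\OPT$, and a solution of the new instance gives one of the old instance. Let $H^*$ be optimal.

The live links of $H^*$ form an $(a+1)$-edge-connected graph, and its links with $w_e\le R$ form a $(b+1)$-edge-connected graph. Two applications of \cite{KV} give a network $H_0$ with both properties and $c(H_0)\le4\,\OPT$. If $b=0$ or $R=0$, return $H_0$.

Otherwise apply Lemma~\ref{lem:lag} to $H^*$ with $s=b$ and $y=M=R$. The choice $A=\emptyset$ shows that its multiplier is at most $4R/b$. Rounding it up, we obtain $\theta\in\{jR/(2b):j=1,\dots,8\}$ with
\begin{equation}\label{eq:unit}
\max_{A\subseteq H^*}\bigl(\rho_R(H^*\sm A)-\theta|A|\bigr)\le\gamma:=\tfrac92R-\theta b .
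\end{equation}
For each of the eight candidates $\theta$, put $h=\theta/3$ and $f(F)=\sum_{1\le i\le R/h}(\kappa_{ih}(F)-1)$. The sum has at most $6b$ terms. Since $\kappa_t$ is nonincreasing in $t$,
\begin{equation}\label{eq:riemann}
hf(F)\le\rho_R(F)\le hf(F)+h(\kappa_0(F)-1).
\end{equation}
By Lemma~\ref{lem:deficit}(i),
\[
\Phi_\theta(F)=\Bigl[\max_{A\subseteq F}\bigl(f(F\sm A)-3|A|\bigr)-\lfloor\gamma/h\rfloor\Bigr]^+
\]
is an integer-valued deficit. The choice $A=\{e\}$ shows that $\Phi_\theta(\emptyset)-\Phi_\theta(\{e\})\le3$. Run the greedy algorithm for every candidate with $\Phi_\theta(\cE)=0$, and let $H_1$ be the cheapest result. The candidate in \eqref{eq:unit} has $\Phi_\theta(H^*)=0$, so $c(H_1)\le\frac{11}6\OPT$.

Return $H=H_0\cup H_1$, of cost at most $\frac{35}6\OPT$. Let $\theta$ be the candidate that produced $H_1$, and let $A\subseteq H$ satisfy $|A|\le b$. Since $H\supseteq H_0$, we have $\kappa_R(H\sm A)=1$ and $\kappa_0(H\sm A)\le b+1$. Since $\Phi_\theta(H)=0$, \eqref{eq:riemann} gives
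\[
\rho(H\sm A)=\rho_R(H\sm A)\le\gamma+\theta b+hb\le\tfrac92R+\tfrac43R<6R .\qedhere
\]
\end{proof}

In terms of the game, the two regimes give the following result.

\begin{corollary}\label{cor:game}
Let $(\alpha,\beta)=(O_\eps(\log N),\,2+\eps)$ for a fixed $\eps>0$, or let $(\alpha,\beta)=(6,6)$ under the hypothesis of Theorem~\ref{thm:unit}. Suppose that some network of cost $C$ would deter even if all recovery costs were multiplied by $\beta$. Then a network of cost at most $\alpha C$ that deters in the actual game can be found in polynomial time.
\end{corollary}

\begin{proof}
Let $R$ be the largest multiple of the common unit of the $w_e$ with $\beta R<1-\tau-\tau_R$. By Lemma~\ref{lem:deter}, the assumed network meets $(\tau_R,0)$ and $(1-\tau,R)$. On this pair the algorithm returns a network that meets $(\tau_R,0)$ and $(1-\tau,\beta R)$, and therefore deters.
\end{proof}

\section{Case Studies}\label{sec:cases}

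We now examine two families of instances, one for each factor in Corollary~\ref{cor:main}(i).

\subsection{A Network with a Hidden Weak Region}

The Small Set Expansion Hypothesis (SSEH) \cite{RS}, in the form given in \cite{Man}, states the following. For every $\zeta>0$ there is $\mu\in(0,1/2]$ for which it is NP-hard to distinguish two kinds of $d$-regular edge-weighted graphs on $n$ nodes:
\begin{enumerate}[label=(\alph*)]
\item some set of $\mu n$ nodes has boundary weight at most $\zeta d\mu n$;
\item every set of $\mu n$ nodes has boundary weight at least $(1-\zeta)d\mu n$.
\end{enumerate}

\begin{theorem}\label{thm:sse}
Assume SSEH and $\mathrm P\ne\mathrm{NP}$. For every fixed $\eps\in(0,1)$ and every finite $\alpha=\alpha(N)$, there is no $(\alpha,2-\eps)$-algorithm, even for deterrence pairs.
\end{theorem}

\begin{proof}
Take $\zeta=\eps/16$ and a graph as above, with $n$ large. Turn each edge into a free live link whose attack cost is its weight. Add a spanning path of free live links of total attack cost $\zeta d\mu n/2$, and a link of type $(0,\infty,1)$ for every pair of nodes. Finally add a spanning star of links of type $(1,\infty,0)$, which makes the instance satisfiable. The requirements are $(0,0)$ and
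\[
(B,R)=\bigl((\tfrac12+\zeta)d\mu n,\ (\tfrac12+4\zeta)\mu n\bigr).
\]

In case (a), the edges touching the given set weigh at most $(1+\zeta)d\mu n/2$. Deleting them and the path costs at most $B$ and isolates $\mu n>(2-\eps)R$ nodes. So no network of cost $0$ meets $(B,(2-\eps)R)$.

In case (b), every set $Z$ of at most $\mu n$ nodes spans weight at most $\zeta d\mu n/2$, so its boundary weighs at least $d|Z|-\zeta d\mu n$. Suppose that an attack on the network of all free links leaves more than $R$ live components. At most $1/(\zeta\mu)\le\zeta\mu n$ of them have more than $\zeta\mu n$ nodes. Some union $Z$ of the others therefore satisfies
\[
(\tfrac12+3\zeta)\mu n\le|Z|\le(\tfrac12+4\zeta)\mu n\le\mu n .
\]
The attack contains the boundary of $Z$, which weighs at least $(\frac12+2\zeta)d\mu n>B$. Hence the free network meets both requirements, and $\OPT=0$.

An $(\alpha,2-\eps)$-algorithm would thus return a network of cost $0$ exactly in case (b).
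\end{proof}

\subsection{A Network with Several Tiers of Reserves}

Unless $\mathrm P=\mathrm{NP}$, minimum dominating set on $p$ vertices has no $o(\log p)$-approximation \cite{RazS}. Moreover, for every constant $\alpha$ there is $\Delta$ such that it has no $\alpha$-approximation on graphs of maximum degree $\Delta$ \cite{CC}.

\begin{theorem}\label{thm:cover}
Assume $\mathrm P\ne\mathrm{NP}$ and fix $\beta\ge1$. With arbitrary link costs:
\begin{enumerate}[label=(\roman*)]
\item there is no $(o(\log N),\beta)$-algorithm for general lists of requirements;
\item there is no $(O(1),\beta)$-algorithm, even for deterrence pairs.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G$ be a graph with $p$ vertices and maximum degree at most $\Delta$. Choose colors $\chi(v)\in\{1,\dots,L\}$ so that distinct vertices at distance at most $2$ receive different colors. Put $\Gamma=\Delta+2$, and let $M$ be the least integer above $4\beta\Gamma^2$. A link of \emph{tier} $j$ has type
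\[
(0,M,0)\ \text{ if }j=0,\qquad(0,M^{j+1},M^j)\ \text{ if }1\le j\le L,\qquad(0,\infty,M^{L+1})\ \text{ if }j=L+1 .
\]
The nodes are a root $o$ and two nodes $a_v,b_v$ for each vertex $v$. Whenever $x$ is equal or adjacent to $v$, join $a_x$ to $b_v$ by a link of tier $\chi(v)$. Let $Z_v$ consist of $b_v$ and these nodes $a_x$, so that $|Z_v|\le\Gamma$. Next, for each node $y\ne o$ and each tier in which $y$ has no link yet, join $y$ to $o$ by a link of that tier. Finally join each $a_v$ to $o$ by a \emph{priced} link of type $(1,\infty,0)$.

By the choice of colors, each $a_x$ has exactly one link of each tier. Each $b_v$ has exactly one link of each tier other than $\chi(v)$. The priced links of a network $H$ define a vertex set $S$ with $|S|=c(H)$. We prove two claims.

\smallskip\noindent\textbf{Claim 1.} \emph{If $H$ contains all free links and $S$ is dominating, then $H$ meets $(B,2\Gamma B)$ for every budget $B$.}

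For each node $y\ne o$ and each tier $j$, choose a path $P_{y,j}$ from $y$ to $o$ as follows. Use the direct link of tier $j$ if there is one. Otherwise $y\in Z_v$ for some $v$ of color $j$. In that case use at most two links of tier $j$ inside $Z_v$ to reach some $a_x$ with $x\in S$, followed by its priced link. A link of tier $j$ lies on the paths of at most $\Gamma$ nodes.

After an attack $A$, connect each $y$ along its first intact path $P_{y,j}$, which exists because tier $L+1$ cannot be destroyed. If $j=0$, this is free. Otherwise it costs at most $2M^j$, and we charge it to a destroyed link of $P_{y,j-1}$, whose attack cost is $M^j$. The total is at most $2\Gamma u(A)$.

\smallskip\noindent\textbf{Claim 2.} \emph{If $S$ leaves $r$ vertices of color $j$ undominated, then some attack on $H$ of cost at most $2r\Gamma M^j$ forces a recovery cost of at least $rM^{j+1}$.}

The sets $Z_v$ of these vertices are disjoint and avoid $o$. No priced link of $H$ and no link of tier $j$ leaves any of them. Delete all links of tier less than $j$ that touch them, at cost at most $r\Gamma(M+\dots+M^j)\le2r\Gamma M^j$. Every remaining link that leaves one of these sets has $w_e\ge M^{j+1}$. Hence $\kappa_t\ge r+1$ for all $t<M^{j+1}$.

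\smallskip
For (i), give all vertices different colors, so $L=p$. Use the requirements $(B_j,2\Gamma B_j)$ with $B_j=2\Gamma M^j$, for $j=1,\dots,L$. The input length is polynomial in $p$. By Claim~1, $\OPT$ is at most the domination number of $G$. Since $M^{j+1}>2\beta\Gamma B_j$, Claim~2 shows that every network meeting the relaxed list yields a dominating set. An $(o(\log N),\beta)$-algorithm would therefore be an $o(\log p)$-approximation for dominating set.

For (ii), fix $\Delta$ and color greedily with $L=\Delta^2+1$ colors. Use the pair $(0,0)$, $(B,2\Gamma B)$ with $B=2\Gamma M^L$. Again $\OPT$ is at most the domination number. By Claim~2 with $r=M^{L-j}$, a network meeting the relaxed pair leaves fewer than $M^{L-j}$ vertices of color $j$ undominated. Adding at most $LM^L$ vertices therefore makes $S$ dominating. This number is a constant, while the domination number is at least $p/(\Delta+1)$. An $(\alpha,\beta)$-algorithm would thus give an $(\alpha+1)$-approximation for every fixed $\Delta$ and all large $p$, a contradiction.
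\end{proof}

The reduction for (i) uses costs of exponentially different sizes, written in binary. The reduction for (ii) uses only bounded costs. Table~\ref{tab:summary} collects the results.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Requirements & Attack costs & Achievable $(\alpha,\beta)$ & Not achievable\\
\midrule
Any list & Arbitrary & $(O_\eps(\log N),\,2+\eps)$ & $(o(\log N),\,O(1))$; \ $(\text{any},\,2-\eps)^\dagger$\\
Deterrence pair & Arbitrary & $(O_\eps(\log N),\,2+\eps)$ & $(O(1),\,O(1))$; \ $(\text{any},\,2-\eps)^\dagger$\\
Deterrence pair & Identical & also $(6,6)$ & \\
\bottomrule
\end{tabular}
\caption{Cost factor $\alpha$ and recovery factor $\beta$. The last column assumes $\mathrm P\ne\mathrm{NP}$, and entries marked $\dagger$ also assume SSEH.}
\label{tab:summary}
\end{table}

\section{Conclusion}\label{sec:concl}

Protection and recovery can be planned jointly in polynomial time, with provable guarantees, even when all three kinds of link cost vary arbitrarily. For general lists of requirements, the factors $O(\log N)$ and $2+\eps$ are both best possible under the stated complexity assumptions. For deterrence, constant factors are attainable when attack costs are identical, and not in general unless $\mathrm P=\mathrm{NP}$.

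Several questions remain open. For a deterrence pair with arbitrary attack costs, we know only that the best cost factor is unbounded and at most logarithmic. For identical attack costs, we do not know whether recovery factor $2+\eps$ can be combined with a constant cost factor. The exponent of our running time grows with $1/\eps$, so a practical version would need further ideas. Finally, the Designer may sometimes profit from leaving a weak cut on purpose, to draw the Adversary away from an irreparable attack. That condition is not preserved when links are added, and our covering method does not address it.

\end{document}
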